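\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Fb}{\mathcal{F}^{\beta}}
\newcommand{\Gb}{\mathcal{G}^{\beta}}
\newcommand{\be}{\beta}
\newcommand{\e}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Gradient flow with piecewise analytic dynamics]
{Convergence of the gradient flow for optimal control problems with $C^1$ piecewise analytic dynamics and definable end-point cost}
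\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a control system $\dot x=F(x)u$ on $\R^n$ with $F$ Lipschitz-continuous, we study the $L^2$ gradient flow of the sum of the energy of the control and a non-negative end-point cost. Scagliotti proved that it converges when the data are real-analytic and the initial control is in $H^1$. We prove convergence to a critical point from every initial control in $L^2$, assuming that $F$ is $C^1$ and piecewise analytic, and that the cost is locally Lipschitz and locally definable in an o-minimal expansion of $\Ran$. For non-smooth costs the flow is a subgradient inclusion. Trajectories issued from a bounded set have uniformly bounded length, and for subanalytic costs the rate is at least polynomial. The proof reduces the Kurdyka-\L ojasiewicz inequality to a function of $2n$ variables built from the Pontryagin extremals. For $C^{1,1}$ data with no analyticity we obtain exponential convergence when $|x-y|^2$ is added to the cost, for almost every target $y$. Examples show that convergence can fail for $F$ of class $C^\infty$, and that the inequality can fail for a piecewise affine $F$ that is not $C^1$.

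\subsection*{Keywords} Gradient flow, optimal control, Kurdyka-\L ojasiewicz inequality, piecewise analytic vector fields, o-minimal structures.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the linear-control system
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x_u(s)=F(x_u(s))u(s) &\mbox{for a.e. } s\in[0,1],\\
x_u(0)=x_0,
\end{cases}
\end{equation}
where $x_0\in\R^n$ is fixed, $F:\R^n\to\R^{n\times k}$ is Lipschitz-continuous, and $u$ ranges in $\U:=L^2([0,1],\R^k)$. A weight $\be>0$ and an end-point cost $a:\R^n\to\R_+$ determine the functional
\begin{equation}\label{eq:cost}
\Fb(u):=\frac12\|u\|_{L^2}^2+\be\,a(x_u(1)).
\end{equation}
We are interested in the long-time behavior of
\begin{equation}\label{eq:flow}
\partial_tU_t\in-\Gb[U_t],\qquad U_0=u_0\in\U .
\end{equation}
If $a$ is of class $C^1$, then $\Gb$ is the gradient of $\Fb$ and \eqref{eq:flow} is an equation. If $a$ is only locally Lipschitz, the Clarke subdifferential of $a$ takes the place of $\nabla a$ in the expression of the gradient, see \eqref{eq:G}.

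The flow was studied by Scagliotti in \cite{Sca}. The main result there \cite[Theorems~6.3 and 6.4]{Sca} assumes that $F$ and $a$ are real-analytic and that $u_0\in H^m$ with $m\geq1$, and it gives convergence in $H^{m-1}$ to a critical point. Its proof applies the \L ojasiewicz-Simon inequality \cite{Sim,Chi}, using that $\Fb$ is analytic and has a Fredholm Hessian. Analyticity rules out compactly supported fields, splines, and activation functions such as the exponential linear unit or $r/(1+|r|)$. It also rules out the cost $a(x)=|x-y|$.

Our main result, Theorem~\ref{thm:main}, assumes instead that the Lipschitz map $F$ is $C^1$ and \emph{piecewise} analytic, and that $a$ is locally Lipschitz and locally definable in an o-minimal expansion of $\Ran$. It states that, for \emph{every} $u_0\in\U$, every solution of \eqref{eq:flow} converges in $L^2$ to a critical point $u_\infty$, and that
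\[
\int_0^\infty\|\partial_tU_t\|_{L^2}\,dt\leq L_R\qquad\mbox{whenever }\|u_0\|_{L^2}\leq R .
\]
If $a$ is subanalytic, the rate is at least polynomial. If $F$ is $C^m$ and $u_0\in H^m$, the convergence holds in $H^m$. The theorem of \cite{Sca} is thus recovered with weaker assumptions on each of $F$, $a$ and $u_0$, and with no loss of derivatives. As in \cite{Sca}, the limit need not be a minimizer.

A second result, Theorem~\ref{thm:generic}, needs neither analyticity nor definability. Let the Lipschitz map $F$ and a function $b\geq0$ have locally Lipschitz first derivatives, and let $a(x)=b(x)+|x-y|^2$. Then, for almost every $y\in\R^n$, all the solutions converge exponentially fast.

Under these assumptions $\Fb$ may have no Hessian, so Simon's reduction to the kernel of the Hessian is not available. We use the Hamiltonian structure instead. Every control $u$ lies within distance $O(\|g\|_{L^2})$ of a normal Pontryagin extremal, where $g\in\Gb[u]$. This leads to an explicit function $\Phi$ on $\R^{2n}$ whose value reproduces $\Fb(u)$ up to $O(\|g\|_{L^2}^2)$, at a point where it has a subgradient of size $O(\|g\|_{L^2})$. A Kurdyka-\L ojasiewicz inequality for $\Phi$ then passes to $\Fb$, on whole balls of $\U$.

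Several later works are close to \cite{Sca}. Isobe \cite{Iso} proves convergence for a mean-field model that is nonlinear in the parameters, again with analytic data and a Sobolev-regular initial datum. Gassiat and Suciu \cite{GS} drop the energy term, and obtain convergence for step-two nilpotent systems initialized with white noise. Daudin and Delarue \cite{DD} show that a local Polyak-\L ojasiewicz inequality near minimizers is generic for entropy-regularized mean-field problems. Abstract results such as \cite{CM} deduce convergence from a Kurdyka-\L ojasiewicz inequality in a Hilbert space; our task is to prove such an inequality for \eqref{eq:cost}.

We rely on the finite-dimensional inequalities of Kurdyka \cite{Kur} and of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS}, and the passage to a uniform length bound follows \cite{Kur}. We also need a bound on the number of switchings of a piecewise analytic vector field. Bounds of this kind are due to Sussmann \cite{Sus82} (see also \cite{She,Wu}); we claim no novelty for the one used here, but we prove it in the form that we need. The function $\Phi$ is in the spirit of the generating functions of Hamiltonian dynamics \cite{Cha}.

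The sections are arranged as follows.\\
In Section~\ref{sec:prel} we collect facts on definable functions, on piecewise analytic maps and on the end-point map, and we state the assumptions.\\
In Section~\ref{sec:flow} we construct global solutions of \eqref{eq:flow} and show that $U_t-e^{-t}u_0$ is more regular than $u_0$.\\
In Section~\ref{sec:switch} we prove that the time-one map of a complete piecewise analytic vector field is subanalytic.\\
In Section~\ref{sec:KL} we carry out the reduction to $\R^{2n}$ and obtain the Kurdyka-\L ojasiewicz inequality for $\Fb$.\\
In Section~\ref{sec:conv} we prove the two convergence theorems.\\
In Section~\ref{sec:ex} we show that ``piecewise analytic'' cannot be replaced by ``$C^\infty$'' in the main theorem, and that ``$C^1$'' cannot be dropped from the assumptions of the inequality.

\subsection{General notations}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the norm of $\U$. We set $\U_R:=\{u\in\U:\|u\|\leq R\}$. The symbol $H^m$ denotes Sobolev spaces of vector-valued functions on $[0,1]$, with $H^0=L^2$. A map is in $C^{m,1}_\loc$ if it is $C^m$ and its derivatives of order $m$ are locally Lipschitz. The columns of $F$ are $F^1,\ldots,F^k$, and covectors are written as columns. The constant $C_R$ may change from line to line. It depends only on $R$, on the data $F,a,x_0,\be$, and on the Sobolev index when one appears.

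\section{Framework and preliminary results}\label{sec:prel}

\subsection{Definable functions}
We refer to \cite{vdDM} for o-minimal structures. The structure $\Ran$ is generated by the semialgebraic sets and by the restrictions to compact boxes of functions that are analytic in a neighborhood of the box. We fix an o-minimal structure containing $\Ran$, for instance $\Ran$ itself or $\R_{\mathrm{an},\exp}$.

A map on $\R^d$ is \emph{locally definable} if its restriction to every compact cube is definable in this structure. It is \emph{subanalytic} if these restrictions are definable in $\Ran$. Analytic functions and distance functions from non-empty closed subanalytic sets are subanalytic. The functions $|x|^\alpha$ with $\alpha\geq1$ real, and $e^{-1/|x|^2}$, are definable in $\R_{\mathrm{an},\exp}$. A set described by a first-order formula in terms of definable sets is definable. A definable set has finitely many connected components, and each of them is definable.

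For a locally Lipschitz $f:\R^d\to\R$, we denote by $\partial f$ the Clarke subdifferential \cite[Chapter~2]{Cla}. The set $\partial f(z)$ is the convex hull of the limits of $\nabla f(z_j)$, where $z_j\to z$ outside any prescribed null set containing the points of non-differentiability. The map $\partial f$ is locally bounded, has closed graph, and has non-empty compact convex values. Moreover, $\partial(f_1-f_2)\subset\partial f_1-\partial f_2$.

We call $\psi:[0,\rho)\to\R_+$ \emph{desingularizing} if it is continuous and concave, vanishes at $0$, and is $C^1$ with $\psi'>0$ on $(0,\rho)$.

\begin{theorem}\label{thm:tame}
Let $f:\R^d\to\R$ be locally Lipschitz and locally definable.
\begin{enumerate}
\item[(i)] If $t\mapsto z(t)$ is absolutely continuous, then for a.e. $t$ we have $\frac{d}{dt}f(z(t))=\langle\xi,\dot z(t)\rangle$ for every $\xi\in\partial f(z(t))$.
\item[(ii)] For every bounded $K\subset\R^d$ and every $c\in\R$ there exist $\rho>0$ and a desingularizing function $\psi$ on $[0,\rho)$ such that
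\[
\psi'(|f(z)-c|)\,|\xi|\geq1
\]
whenever $z\in K$, $0<|f(z)-c|<\rho$ and $\xi\in\partial f(z)$. If $f$ is subanalytic, we can take $\psi(r)=Cr^\theta$ with $\theta\in(0,\frac12]$.
\end{enumerate}
\end{theorem}
\begin{proof}
After composing $f$ with the projection onto a large cube, we may suppose that it is definable. Then (i) is \cite[Theorem~5.8]{DDKL}. Statement (ii) is proved in \cite[Section~4]{BDLS} with $\psi$ definable and strictly increasing, but not necessarily concave. Since $\psi'$ is definable, it is monotone near $0$. If it is non-increasing, $\psi$ is concave there. Otherwise $\psi'$ is bounded near $0$, and we replace $\psi$ with a linear function.
\end{proof}

\subsection{Piecewise analytic maps}
We say that $G$ is a \emph{selection} of a finite family of maps $\{G_j\}_{j\in S}$ if at each point it agrees with at least one of them.

\begin{defn}
A continuous map $G:\R^d\to\R^{d'}$ is \emph{piecewise analytic} if every point has an open neighborhood $O$ on which $G$ is a selection of finitely many real-analytic maps $G_1,\ldots,G_N:O\to\R^{d'}$.
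\end{defn}

Sums, products and tuples of piecewise analytic functions are piecewise analytic. The next observation allows us to discard some of the pieces.

\begin{lemma}\label{lem:sep}
Let $G$ and $G_j$, $j\in S$, be finitely many continuous maps from a connected space $T$ to $\R^{d'}$, and let $G$ be a selection of $\{G_j\}_{j\in S}$. Let $(S,\E)$ be a graph such that $G_i-G_j$ has no zeros whenever $i\neq j$ and $\{i,j\}\notin\E$. Then $G$ is a selection of $\{G_j\}_{j\in S'}$ for a single connected component $S'$ of the graph.
\end{lemma}
\begin{proof}
As $S'$ ranges over the components, the sets $\bigcup_{j\in S'}\{G=G_j\}$ form a finite cover of $T$ by pairwise disjoint closed sets. Hence one of them equals $T$.
\end{proof}

\begin{lemma}\label{lem:pa}
A piecewise analytic map $G$ is subanalytic and locally Lipschitz. If $G$ is also $C^1$, then $DG$ is piecewise analytic. In particular, a piecewise analytic map of class $C^m$ belongs to $C^{m,1}_\loc$.
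\end{lemma}
\begin{proof}
Let $Q\subset O$ be a compact cube. It is a finite union of connected sets, definable in $\Ran$, on each of which every difference $G_i-G_j$ vanishes either identically or nowhere. By Lemma~\ref{lem:sep}, on each of these sets $G$ equals a single $G_j$. Hence $G|_Q$ is definable in $\Ran$, and $G$ is subanalytic by compactness. A segment in $Q$ meets these sets in finitely many points and intervals. Therefore $G|_Q$ is Lipschitz, with the largest of the Lipschitz constants of the maps $G_j|_Q$.

The relatively closed sets $\{G=G_j\}$ cover $O$, so the union of their interiors is dense in $O$. On this union $DG$ is a selection of $\{DG_j\}$. If $DG$ is continuous, the same holds on all of $O$. The last claim follows by iteration.
\end{proof}

We can now state our two sets of assumptions.
\begin{enumerate}
\item[(A0)] $F$ is Lipschitz-continuous and belongs to $C^{1,1}_\loc$. The function $a:\R^n\to\R_+$ is locally Lipschitz, and it is either $C^1$ or locally definable.
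\item[(A1)] $F$ is Lipschitz-continuous, $C^1$ and piecewise analytic. The function $a:\R^n\to\R_+$ is locally Lipschitz and locally definable.
\end{enumerate}
By Lemma~\ref{lem:pa}, (A1) implies (A0).

\subsection{The end-point map}
Let us assume (A0), and let $P(u):=x_u(1)$. For $u\in\U$ and $q\in\R^n$, let $\lambda_{u,q}$ solve the adjoint equation
\[
\dot\lambda=-\sum_{i=1}^ku^i\,DF^i(x_u)^T\lambda,\qquad\lambda(1)=q .
\]
The pair $z=(x_u,\lambda_{u,q})$ satisfies
\begin{equation}\label{eq:lift}
\dot z=\sum_{i=1}^ku^i\,Y^i(z),\qquad Y^i(x,\lambda):=\big(F^i(x),-DF^i(x)^T\lambda\big).
\end{equation}
The fields $Y^i$ are locally Lipschitz, and they grow at most linearly because $DF$ is bounded. For every Lipschitz $F$ of class $C^1$, the map $P$ is Gateaux differentiable and the adjoint of its differential is
\begin{equation}\label{eq:adj}
D_uP^*q=F(x_u)^T\lambda_{u,q},
\end{equation}
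see \cite[Subsection~2.2]{Sca}. The estimates below are similar to those of \cite{Sca}, but they use less regularity.

\begin{lemma}\label{lem:P}
Let us assume (A0). For $u,v\in\U_R$ and $q\in\R^n$ we have $\|x_u\|_{C^0}\leq C_R$ and $\|\lambda_{u,q}\|_{C^0}\leq C_R|q|$. The map $P$ is $C^1$, both $P$ and $u\mapsto D_uP$ are Lipschitz on $\U_R$, and
\begin{equation}\label{eq:taylor}
|P(u)-P(v)-D_vP(u-v)|\leq C_R\|u-v\|^2 .
\end{equation}
Moreover, if $m\geq0$, $F\in C^{m,1}_\loc$ and $\|u\|_{H^m}\leq R$, then
\begin{equation}\label{eq:gain}
\|D_uP^*q\|_{H^{m+1}}\leq C_R|q| .
\end{equation}
\end{lemma}
\begin{proof}
By linearity we take $|q|=1$. The first two bounds follow from Gr\"onwall's inequality. The differences $\delta x:=x_u-x_v$ and $\delta\lambda:=\lambda_{u,q}-\lambda_{v,q}$ satisfy $\delta x(0)=0$, $\delta\lambda(1)=0$ and
\[
\Big|\frac{d}{ds}\delta x\Big|\leq C_R\big(|u||\delta x|+|u-v|\big),\qquad
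\Big|\frac{d}{ds}\delta\lambda\Big|\leq C_R\big(|u||\delta\lambda|+|u||\delta x|+|u-v|\big).
\]
Two more applications of Gr\"onwall's inequality give $\|\delta x\|_{C^0}+\|\delta\lambda\|_{C^0}\leq C_R\|u-v\|$. By \eqref{eq:adj}, $P$ and its Gateaux differential are Lipschitz on $\U_R$. Hence $P$ is $C^1$ and \eqref{eq:taylor} holds.

To prove \eqref{eq:gain}, note that for $l\geq1$ the composition with a map $G\in C^{l-1,1}_\loc$ preserves bounded sets of $H^l$. Indeed, each derivative of $G\circ z$ of order at most $l-1$ is a sum of products of locally Lipschitz functions of $z$ and of derivatives of $z$ of order at most $l-1$. All these factors are bounded in the algebra $H^1$.

By \eqref{eq:lift}, the curve $z=(x_u,\lambda_{u,q})$ is bounded in $H^1$. If it is bounded in $H^l$ with $1\leq l\leq m$, then so is $u^iY^i(z)$, because $Y^i\in C^{m-1,1}_\loc$. By induction $z$ is bounded in $H^{m+1}$, and so is the right-hand side of \eqref{eq:adj}.
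\end{proof}

\section{Gradient flow: a priori bounds and global existence}\label{sec:flow}

Under (A0) we define
\begin{equation}\label{eq:G}
\Gb[u]:=\big\{u+\be D_uP^*q:\ q\in\partial a(P(u))\big\}.
\end{equation}
This map is bounded on bounded sets, and its graph is closed in $\U\times\U$. A control $u$ is \emph{critical} if $0\in\Gb[u]$. A \emph{solution} of \eqref{eq:flow} is a locally absolutely continuous curve in $\U$ that starts from $u_0$ and satisfies the inclusion for a.e. $t$.

When $a$ is $C^1$, the only element of $\Gb[u]$ is the gradient of $\Fb$, and we identify the two. In general $\Gb[u]$ contains the Clarke subdifferential of $\Fb$ at $u$ \cite[Theorem~2.3.10]{Cla}, so every Clarke subgradient curve of $\Fb$ is a solution.

\begin{lemma}\label{lem:energy}
Let us assume (A0), and let $U:[0,T)\to\U$ be a solution of \eqref{eq:flow} with $\|u_0\|\leq R$. Then $t\mapsto\Fb(U_t)$ is locally absolutely continuous, and
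\begin{equation}\label{eq:energy}
\frac{d}{dt}\Fb(U_t)=-\|\partial_tU_t\|^2\qquad\mbox{for a.e. }t .
\end{equation}
In particular, $\|U_t\|\leq C_R$ for every $t$.
\end{lemma}
\begin{proof}
The curve $t\mapsto P(U_t)$ is locally absolutely continuous, with derivative $D_{U_t}P(\partial_tU_t)$. We apply Theorem~\ref{thm:tame}(i), or the usual chain rule if $a$ is $C^1$. For a.e. $t$ we get $\frac{d}{dt}\Fb(U_t)=\langle g,\partial_tU_t\rangle_{L^2}$ for every $g\in\Gb[U_t]$, and the choice $g=-\partial_tU_t$ gives \eqref{eq:energy}. Finally, $\frac12\|U_t\|^2\leq\Fb(U_t)\leq\Fb(u_0)\leq C_R$.
\end{proof}

The next lemma uses the standard splitting of a dissipative evolution into a decaying part and a smoother part. For $m=0$ it shows that all trajectories are pre-compact in $\U$.

\begin{lemma}\label{lem:duhamel}
Let us assume (A0), with $F\in C^{m,1}_\loc$ for some $m\geq0$. If $U$ is a solution of \eqref{eq:flow} with $\|u_0\|_{H^m}\leq R$, then
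\[
\|U_t-e^{-t}u_0\|_{H^{m+1}}\leq C_R\qquad\mbox{for every }t .
\]
\end{lemma}
\begin{proof}
Setting $h_t:=\partial_tU_t+U_t$, we have
\[
V_t:=U_t-e^{-t}u_0=\int_0^te^{\tau-t}h_\tau\,d\tau .
\]
For a.e. $\tau$, Lemma~\ref{lem:energy} gives $h_\tau=-\be D_{U_\tau}P^*q$ for some $|q|\leq C_R$. Suppose that $U$ is bounded in $H^l$ for some $l\leq m$, which is true for $l=0$. By \eqref{eq:gain}, $h_\tau$ lies in a fixed closed ball of $H^{l+1}$ centered at $0$. This ball is convex and closed in $\U$, and $\int_0^te^{\tau-t}d\tau\leq1$, so it also contains $V_t$. If $l<m$, it follows that $U$ is bounded in $H^{l+1}$. We conclude by induction.
\end{proof}

\begin{theorem}\label{thm:exist}
Let us assume (A0). For every $u_0\in\U$, problem \eqref{eq:flow} has a solution on $[0,+\infty)$. If $a\in C^{1,1}_\loc$, the solution is unique and continuously differentiable.
\end{theorem}
\begin{proof}
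If $a\in C^{1,1}_\loc$, then $\Gb$ is single-valued and Lipschitz on bounded sets. The claim follows from the Cauchy-Lipschitz theorem and Lemma~\ref{lem:energy}.

In general, let $a_\e\geq0$ be the mollification of $a$ at scale $\e\leq1$. Let $U^\e$ be the corresponding solution, and set $q^\e_t:=\nabla a_\e(P(U^\e_t))$, so that
\begin{equation}\label{eq:approx}
U^\e_t=u_0-\int_0^t\big(U^\e_\tau+\be D_{U^\e_\tau}P^*q^\e_\tau\big)\,d\tau .
\end{equation}
The constants in the last two lemmas depend on the cost only through local bounds on its values and its subgradients, so they are uniform in $\e$. The curves $U^\e$ are therefore equi-Lipschitz, and they take values in a compact set of the form $\{\sigma u_0+v:\sigma\in[0,1],\ \|v\|_{H^1}\leq C\}$.

Along a sequence $\e\to0$ we have $U^\e\to U$ locally uniformly and $q^\e\to q$ weakly-$*$ in $L^\infty$, and \eqref{eq:approx} passes to the limit. The vector $q_t^\e$ is an average of gradients of $a$ at points within distance $\e$ of $P(U^\e_t)$. Since $\partial a$ is upper semicontinuous with convex values, $\dist(q^\e_t,\partial a(P(U_t)))\to0$ for every $t$. Mazur's lemma then gives $q_t\in\partial a(P(U_t))$ for a.e. $t$.
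\end{proof}

\section{Flows of piecewise analytic vector fields}\label{sec:switch}

Under (A1) the normal Pontryagin extremals are integral curves of a piecewise analytic vector field. To show that they depend subanalytically on the initial point, we need a locally uniform bound on the number of switchings between the pieces, with no transversality assumption. The idea of combining Noetherianity with a triangular system of differential relations comes from Sussmann \cite{Sus79,Sus82}. We begin with a lemma on such systems.

\begin{lemma}\label{lem:zeros}
For every integer $d\geq1$ and every $A\geq1$ there exist $\ell>0$ and an integer $M$ with the following property. Let $I$ be a compact interval with $0<|I|\leq\ell$, and let $w_0,\ldots,w_d\in C^1(I,\R^r)$ satisfy
\begin{equation}\label{eq:chain}
|\dot w_l-w_{l+1}|_\infty\leq A|w_0|_\infty\quad(0\leq l<d),\qquad
|w_d|_\infty\leq A\sum_{l<d}|w_l|_\infty .
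\end{equation}
Then either $w_0\equiv0$, or $I$ can be cut into at most $M$ subintervals, in the interior of each of which some component of $w_0$ has no zeros.
\end{lemma}
\begin{proof}
We call \emph{block} a compact subinterval of $I$, possibly a point, in which every component of $w_0$ has a zero. We write $\|w\|_J:=\max_J|w|_\infty$.

\emph{Step 1.} We claim that for $m=0,\ldots,d$ there exist $M_m\geq2$, $C_m\geq1$ and $\ell_m\in(0,1]$, depending only on $m$ and $A$, such that
\begin{equation}\label{eq:claim}
\|w_l\|_J\leq C_m|J|^{m-l}\|w_m\|_J\qquad(0\leq l\leq m)
\end{equation}
for every compact interval $J\subset I$ with $|J|\leq\ell_m$ that contains $M_m$ pairwise disjoint blocks.

For $m=0$ this is trivial. Assume it for some $m<d$. Choose an integer $K\geq1$ and $\ell_{m+1}\in(0,\ell_m]$ such that
\begin{equation}\label{eq:choice}
3C_m\Big(\frac1K+A\ell_{m+1}\Big)<\frac1{2^{m+1}m!},
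\end{equation}
and set $M_{m+1}:=(K+2)M_m$ and $C_{m+1}:=4C_m$. Note that $AC_m\ell_{m+1}\leq\frac14$. Let $J$ contain $M_{m+1}$ disjoint blocks, with $|J|\leq\ell_{m+1}$, and put $\mu:=\|w_m\|_J$. It suffices to prove that $\mu\leq4|J|\,\|w_{m+1}\|_J$.

Suppose the contrary, so that $\mu>0$. By \eqref{eq:chain} and \eqref{eq:claim}, the oscillation on $J$ of each component of $w_m$ is at most
\[
|J|\big(\|w_{m+1}\|_J+A\|w_0\|_J\big)\leq\frac\mu4+AC_m|J|\mu\leq\frac\mu2 .
\]
Hence some component $w^i_m$ has constant sign and satisfies $|w_m^i|\geq\mu/2$ on $J$. If $m=0$ this is impossible, because $J$ contains a block.

Let $m\geq1$. Grouping consecutive blocks, we find disjoint compact intervals $J_0,\ldots,J_{K+1}\subset J$, ordered from left to right, each containing $M_m$ disjoint blocks. Take zeros $s_-\in J_0$ and $s_+\in J_{K+1}$ of $w_0^i$, and set $h:=s_+-s_-\in(0,\ell_{m+1}]$. One of the intervals $J_1,\ldots,J_K$ has length at most $h/K$; let $\sigma$ be a point of it. Applying \eqref{eq:claim} to this interval and to $[s_-,s_+]$, we get
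\begin{equation}\label{eq:small}
|w_l(\sigma)|_\infty\leq\frac{C_m}{K}h^{m-l}\mu\quad(l<m),\qquad
\|w_0\|_{[s_-,s_+]}\leq C_mh^m\mu .
\end{equation}
Choose $s\in\{s_-,s_+\}$ with $|s-\sigma|\geq h/2$, and define
\[
T(\tau):=\sum_{l<m}\frac{(s-\tau)^l}{l!}\,w^i_l(\tau).
\]
Then $T(s)=0$, and $|T(\sigma)|\leq3C_mh^m\mu/K$ by \eqref{eq:small}. Moreover,
\[
\dot T(\tau)=\frac{(s-\tau)^{m-1}}{(m-1)!}\,w_m^i(\tau)+\sum_{l<m}\frac{(s-\tau)^l}{l!}\big(\dot w^i_l(\tau)-w^i_{l+1}(\tau)\big).
\]
Between $\sigma$ and $s$ the first term has constant sign, while the sum is bounded in absolute value by $3AC_mh^m\mu$. Integrating, we obtain
\[
\frac{(h/2)^m}{m!}\,\frac\mu2\leq\frac{3C_m}{K}h^m\mu+3AC_mh^{m+1}\mu .
\]
This contradicts \eqref{eq:choice}, and the claim is proved.

\emph{Step 2.} Set $M:=M_d$, and choose $\ell\leq\ell_d$ with $AdC_d\ell<1$. If $I$ contains $M$ disjoint blocks, then \eqref{eq:chain} and \eqref{eq:claim} give $\|w_d\|_I\leq AdC_d\ell\,\|w_d\|_I$. Hence $w_d\equiv0$, and $w_0\equiv0$ by \eqref{eq:claim}.

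Otherwise, write $I=[s_0,b]$. Given $s_\nu<b$, let $s_{\nu+1}$ be the largest $s\in(s_\nu,b]$ such that some component of $w_0$ has no zeros in $(s_\nu,s)$. Such an $s$ exists: if not, the zeros of every component would accumulate at $s_\nu$ from the right, producing infinitely many disjoint blocks. If $s_{\nu+1}<b$, then by maximality and continuity every component has a zero in $(s_\nu,s_{\nu+1}]$, so this interval contains a block. Since there are fewer than $M$ disjoint blocks, $s_\nu=b$ for some $\nu\leq M$.
\end{proof}

\begin{proposition}\label{prop:switch}
Let $X$ be a continuous vector field that is a selection of analytic fields $X_1,\ldots,X_N$ on an open neighborhood $O$ of a point $z_*$. There exist a compact cube $Q\subset O$ centered at $z_*$, a number $\ell>0$ and an integer $B$ with the following property. Every integral curve $z:I\to Q$ of $X$, with $I$ compact and $|I|\leq\ell$, is a concatenation of at most $B$ arcs, each of which is an integral curve of one of the $X_j$.
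\end{proposition}
\begin{proof}
Consider a connected graph $(S,\E)$ with $S\subset\{1,\ldots,N\}$ and $|S|\geq2$, and fix $j_0\in S$. Let $W_0$ be the vector of all the components of the differences $X_i-X_j$ with $\{i,j\}\in\E$, and set $W_{l+1}:=DW_l\,X_{j_0}$. The ring of analytic germs at $z_*$ is Noetherian. Hence, for some $d\geq1$, the components of $W_d$ belong to the ideal generated by those of $W_0,\ldots,W_{d-1}$.

There are finitely many graphs, so we can choose $Q$ and $A\geq1$ such that, for all of them, we have on $Q$
\begin{equation}\label{eq:noether}
|W_d|_\infty\leq A\sum_{l<d}|W_l|_\infty,\qquad |DW_l\,v|_\infty\leq\frac AN|v|_\infty
\end{equation}
for every $l<d$ and every vector $v$. Let $\ell$ and $M$ be constants for which Lemma~\ref{lem:zeros} holds with this $A$ and with all the values of $d$ that occur.

Let $z$ be as in the statement, and let $(S,\E)$ now be any graph with $S\subset\{1,\ldots,N\}$. We say that a compact interval $J\subset I$ of positive length has \emph{type} $(S,\E)$ if, in the interior of $J$,
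\begin{itemize}
\item $X\circ z$ is a selection of $\{X_j\circ z\}_{j\in S}$;
\item $(X_i-X_j)\circ z$ has no zeros, for all distinct $i,j\in S$ with $\{i,j\}\notin\E$.
\end{itemize}
We prove by induction on $|\E|$ that in this case $z|_J$ consists of at most $M^{|\E|}$ arcs.

By Lemma~\ref{lem:sep} we may replace the graph with one of its connected components. If $|S|=1$, as happens when $\E=\emptyset$, there is a single arc. Otherwise set $w_l:=W_l\circ z$. Every $j\in S$ is joined to $j_0$ by fewer than $N$ edges, so that
\begin{equation}\label{eq:close}
|X(z)-X_{j_0}(z)|_\infty\leq N|w_0|_\infty\qquad\mbox{on }J .
\end{equation}
Since $\dot w_l-w_{l+1}=DW_l(z)\big(X(z)-X_{j_0}(z)\big)$, the inequalities \eqref{eq:noether} and \eqref{eq:close} imply \eqref{eq:chain}. If $w_0\equiv0$ on $J$, there is a single arc by \eqref{eq:close}. If not, Lemma~\ref{lem:zeros} cuts $J$ into at most $M$ intervals. Each of them has type $(S,\E')$, where $\E'$ is obtained from $\E$ by removing one edge. This completes the induction.

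The interval $I$ has the type of the complete graph on $\{1,\ldots,N\}$. We can thus take $B:=M^{N(N-1)/2}$.
\end{proof}

\begin{theorem}\label{thm:flow}
Let $X$ be a complete piecewise analytic vector field on a Euclidean space, with flow $\phi_s$. Then $\phi_1$ is subanalytic.
\end{theorem}
\begin{proof}
Fix $z_*$, and take $X_j$, $Q$, $\ell$, $B$ as in Proposition~\ref{prop:switch}. Choose a smaller cube $Q_*$ centered at $z_*$ and $\delta\in(0,\ell]$ such that $\phi_s(Q_*)\subset Q$ for $s\in[0,\delta]$. We also require that the flows $\phi^j$ of the fields $X_j$ are defined, and hence analytic, in a neighborhood of $[0,\delta]\times Q$. By Lemma~\ref{lem:pa}, the sets $Q_j:=\{z\in Q:X(z)=X_j(z)\}$ are definable in $\Ran$.

Let $z\in Q_*$ and $s\in(0,\delta]$. Then $z'=\phi_s(z)$ if and only if there exist indices $j_1,\ldots,j_B$, times $s_1,\ldots,s_B\geq0$ with sum $s$, and points $z_0=z,z_1,\ldots,z_B=z'$ of $Q$ such that, for $\nu=1,\ldots,B$,
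\[
z_\nu=\phi^{j_\nu}_{s_\nu}(z_{\nu-1}),\qquad
\phi^{j_\nu}_\sigma(z_{\nu-1})\in Q_{j_\nu}\quad\mbox{for every }\sigma\in[0,s_\nu].
\]
The condition is necessary by Proposition~\ref{prop:switch}. It is sufficient because $X$ is locally Lipschitz, so that its integral curves are unique. As this is a first-order formula, $\phi_s|_{Q_*}$ is definable in $\Ran$.

Given a compact cube $K$, cover the compact set $\bigcup_{s\in[0,1]}\phi_s(K)$ with finitely many cubes $Q_*$. For a large integer $m$, the map $\phi_{1/m}$ is definable in $\Ran$ on their union, and $\phi_1|_K$ is its $m$-th iterate.
\end{proof}

\section{Kurdyka-\L ojasiewicz inequality}\label{sec:KL}

In this section we compare $\Fb$ with a function on $\R^{2n}$. The comparison requires only (A0). Consider the Hamiltonian of the normal extremals and its vector field,
\begin{equation}\label{eq:ham}
\Ham(x,\lambda):=\frac12|F(x)^T\lambda|^2,\qquad
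X(x,\lambda):=\sum_{i=1}^k\langle\lambda,F^i(x)\rangle\,Y^i(x,\lambda).
\end{equation}
The field $X$ is locally Lipschitz and preserves $\Ham$, so the coefficients $\langle\lambda,F^i(x)\rangle$ are bounded along each integral curve. Since the fields $Y^i$ grow at most linearly, $X$ is complete.

For $p\in\R^n$, let $(x^p,\lambda^p)$ be the integral curve starting from $(x_0,p)$, and set
\[
u^p:=F(x^p)^T\lambda^p\in\U,\qquad E(p):=x^p(1),\qquad\Lambda(p):=\lambda^p(1).
\]
These three objects are Lipschitz in $p$ on bounded sets. Comparing \eqref{eq:ham} with \eqref{eq:lift}, we see that $x^p=x_{u^p}$ and $\lambda^p=\lambda_{u^p,\Lambda(p)}$. Therefore
\begin{equation}\label{eq:extremal}
P(u^p)=E(p),\qquad u^p=D_{u^p}P^*\Lambda(p),\qquad\frac12\|u^p\|^2=\Ham(x_0,p).
\end{equation}
For $(p,x)\in\R^n\times\R^n$ we define
\begin{equation}\label{eq:Phi}
\Psi(p,x):=\Ham(x_0,p)+\langle\Lambda(p),x-E(p)\rangle,\qquad\Phi(p,x):=\Psi(p,x)+\be a(x).
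\end{equation}
Both functions are locally Lipschitz. Keeping $x$ independent of $p$ allows us to evaluate $a$ at the true end-point $P(u)$. This matters because $\partial a$ may jump between $P(u)$ and a nearby point $E(p)$.

\begin{lemma}\label{lem:Psi}
Let us assume (A0), and let $|p|\leq R$. For every $u\in\U_R$ we have
\begin{equation}\label{eq:value}
\Big|\frac12\|u\|^2-\Psi(p,P(u))\Big|\leq C_R\|u-u^p\|^2 .
\end{equation}
Moreover, for every $x\in\R^n$, each element of $\partial\Psi(p,x)$ has the form $(\eta,\Lambda(p))$ with $|\eta|\leq C_R|x-E(p)|$.
\end{lemma}
\begin{proof}
By \eqref{eq:extremal}, the difference in \eqref{eq:value} equals
\[
\frac12\|u-u^p\|^2-\big\langle\Lambda(p),\,P(u)-P(u^p)-D_{u^p}P(u-u^p)\big\rangle,
\]
so \eqref{eq:value} follows from \eqref{eq:taylor}. Applying it to $u=u^{p'}$, with a larger $R$ if necessary, we find
\[
\Ham(x_0,p')-\Ham(x_0,p)-\langle\Lambda(p),E(p')-E(p)\rangle=O(|p'-p|^2).
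\]
By Rademacher's theorem, $E$ and $\Lambda$ are differentiable at almost every $p$. At such a point the gradient of $\Ham(x_0,\cdot)$ is $DE(p)^T\Lambda(p)$, and hence
\[
\nabla\Psi(p,x)=\big(D\Lambda(p)^T(x-E(p)),\ \Lambda(p)\big).
\]
Since $D\Lambda$ is locally bounded, the second claim follows by taking limits and convex hulls.
\end{proof}

We next show that an almost critical control is close to an exact extremal.

\begin{lemma}\label{lem:shadow}
Let us assume (A0). Let $u\in\U_R$, $q\in\partial a(P(u))$ and $g:=u+\be D_uP^*q$. Then there exists $p\in\R^n$ with $|p|\leq C_R$ such that
\begin{equation}\label{eq:shadow}
\|u-u^p\|+|P(u)-E(p)|+|\Lambda(p)+\be q|\leq C_R\|g\| .
\end{equation}
\end{lemma}
\begin{proof}
Set $\lambda:=\lambda_{u,-\be q}$, $z:=(x_u,\lambda)$ and $p:=\lambda(0)$. Since $|q|\leq C_R$, Lemma~\ref{lem:P} gives $\|z\|_{C^0}\leq C_R$, and in particular $|p|\leq C_R$. By \eqref{eq:adj} we have $u=F(x_u)^T\lambda+g$, so \eqref{eq:lift} becomes
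\[
\dot z=X(z)+\sum_{i=1}^kg^i\,Y^i(z),\qquad z(0)=(x_0,p).
\]
The curve $z^p:=(x^p,\lambda^p)$ solves the same problem with $g=0$. Both curves lie in a ball that depends only on $R$, where $X$ is Lipschitz and the $Y^i$ are bounded. Gr\"onwall's inequality yields $\|z-z^p\|_{C^0}\leq C_R\|g\|$. At $s=1$ this bounds the last two terms in \eqref{eq:shadow}. For the first term we use $u-u^p=g+F(x_u)^T\lambda-F(x^p)^T\lambda^p$.
\end{proof}

\begin{remark}\label{rmk:crit}
By \eqref{eq:extremal} and by Lemma~\ref{lem:shadow} with $g=0$, the critical controls are exactly the normal extremals $u^p$ that satisfy the transversality condition $-\Lambda(p)\in\be\,\partial a(E(p))$.
\end{remark}

\begin{proposition}\label{prop:reduction}
Let us assume (A0). For every $u\in\U_R$ and $g\in\Gb[u]$ there exist $p\in\R^n$ with $|p|\leq C_R$ and $\xi\in\partial\Phi(p,P(u))$ such that
\begin{equation}\label{eq:reduction}
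|\xi|\leq C_R\|g\|,\qquad|\Fb(u)-\Phi(p,P(u))|\leq C_R\|g\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $g=u+\be D_uP^*q$ with $q\in\partial a(P(u))$, and take $p$ from Lemma~\ref{lem:shadow}. The second estimate follows from \eqref{eq:value} and \eqref{eq:shadow}. At the point $(p,P(u))$ we have
\[
(0,\be q)\in\partial(\Phi-\Psi)\subset\partial\Phi-\partial\Psi .
\]
By Lemma~\ref{lem:Psi}, the set $\partial\Phi(p,P(u))$ therefore contains a vector $\xi=(\eta,\Lambda(p)+\be q)$ with $|\eta|\leq C_R|P(u)-E(p)|$. The first estimate follows from \eqref{eq:shadow}.
\end{proof}

We can now transfer the finite-dimensional inequality to $\Fb$.

\begin{theorem}\label{thm:KL}
Let us assume (A1). For every $R>0$ and $c\in\R$ there exist $\rho>0$ and a desingularizing function $\varphi$ on $[0,\rho)$ such that
\begin{equation}\label{eq:KL}
\varphi'(|\Fb(u)-c|)\,\|g\|\geq1
\end{equation}
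whenever $u\in\U_R$, $0<|\Fb(u)-c|<\rho$ and $g\in\Gb[u]$. If $a$ is subanalytic, there exist $C>0$ and $\gamma\in(1,2]$ such that, for the same $u$ and $g$,
\begin{equation}\label{eq:Loj}
|\Fb(u)-c|\leq C\|g\|^\gamma .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pa}, $DF$ is piecewise analytic, and hence so is the field $X$ in \eqref{eq:ham}. By Theorem~\ref{thm:flow}, the maps $E$ and $\Lambda$ are subanalytic. Thus $\Phi$ is locally definable, and it is subanalytic if $a$ is.

Let $C_*$ be the constant in \eqref{eq:reduction}, and let $K$ be a bounded set containing all the points $(p,P(u))$ of Proposition~\ref{prop:reduction}. Theorem~\ref{thm:tame}(ii), applied to $\Phi$, $K$ and $c$, provides a function $\psi$ on an interval that we denote by $[0,2\rho)$.

Let $r:=|\Fb(u)-c|\in(0,\rho)$. If $C_*\|g\|^2\geq r/2$, then $\sqrt{2C_*/r}\,\|g\|\geq1$. Otherwise \eqref{eq:reduction} gives $r/2<|\Phi(p,P(u))-c|<2\rho$. Since $\psi'$ is non-increasing, in this case
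\[
1\leq\psi'\big(|\Phi(p,P(u))-c|\big)\,|\xi|\leq C_*\psi'(r/2)\,\|g\| .
\]
In both cases \eqref{eq:KL} holds with
\[
\varphi(r):=2C_*\psi(r/2)+2\sqrt{2C_*r}.
\]
If $\psi$ is a multiple of $r^\theta$ with $\theta\in(0,\frac12]$, then $\varphi'(r)\leq C'r^{\theta-1}$ on $(0,\rho)$. This gives \eqref{eq:Loj} with $\gamma=1/(1-\theta)$.
\end{proof}

\begin{corollary}\label{cor:global}
Let us assume (A1). For every $R>0$ there exist a finite set $Z\subset\R$ and an integrable Borel function $\omega:\R\to\R_+$ such that
\begin{equation}\label{eq:global}
\omega(\Fb(u))\,\|g\|\geq1
\end{equation}
whenever $u\in\U_R$, $\Fb(u)\notin Z$ and $g\in\Gb[u]$. In particular, $\Fb$ takes finitely many values on the critical controls in $\U_R$.
\end{corollary}
\begin{proof}
The set $\Fb(\U_R)$ lies in a compact interval. Cover this interval with finitely many of the intervals $(c-\rho_c,c+\rho_c)$ given by Theorem~\ref{thm:KL}. Let $Z$ be the set of their centers, and let $\omega(v)$ be the sum of $\varphi_c'(|v-c|)$ over the $c\in Z$ with $0<|v-c|<\rho_c$. Each $\varphi_c$ is bounded, so $\omega$ is integrable, and \eqref{eq:global} follows from \eqref{eq:KL}.
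\end{proof}

\section{Convergence of the gradient flow}\label{sec:conv}

Since \eqref{eq:global} holds on a whole ball, we can estimate the length of a trajectory without first finding a limiting point.

\begin{theorem}\label{thm:main}
Let us assume that $F$ is Lipschitz-continuous, $C^1$ and piecewise analytic, and that $a:\R^n\to\R_+$ is locally Lipschitz and locally definable in an o-minimal expansion of $\Ran$. Let $\be>0$ and $R>0$. Then every solution $U:[0,+\infty)\to\U$ of \eqref{eq:flow} with $\|u_0\|\leq R$ has the following properties.
\begin{enumerate}
\item[(i)] Its length satisfies $\int_0^\infty\|\partial_tU_t\|\,dt\leq L_R$, where $L_R<\infty$ depends only on $R$ and on the data. There exists a critical control $u_\infty$ such that, as $t\to\infty$,
\[
\|U_t-u_\infty\|\to0,\qquad\|U_t-e^{-t}u_0-u_\infty\|_{C^0}\to0 .
\]
\item[(ii)] If $a$ is subanalytic, then $\|U_t-u_\infty\|=O(t^{-\kappa})$, where the exponent $\kappa>0$ depends only on $R$ and on the data.
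\item[(iii)] If $F$ is $C^m$ and $u_0\in H^m$ for some $m\geq1$, then $u_\infty\in H^{m+1}$ and $\|U_t-u_\infty\|_{H^m}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:energy}, the solution remains in a ball $\U_{R'}$ with $R'$ determined by $R$. Let $Z$ and $\omega$ be given by Corollary~\ref{cor:global} for this ball, and set $f(t):=\Fb(U_t)$. Since $f$ is monotone, there are only finitely many times at which $f'(t)<0$ and $f(t)\in Z$. Hence \eqref{eq:global} and \eqref{eq:energy} give
\[
\|\partial_tU_t\|\leq\omega(f(t))\,\|\partial_tU_t\|^2=-\omega(f(t))f'(t)\qquad\mbox{for a.e. }t .
\]
By the change of variables formula for monotone absolutely continuous functions, the length is at most $L_R:=\int_\R\omega$.

In particular, $U_t$ has a limit $u_\infty$ in $\U$. As $\|\partial_tU_t\|$ is integrable, there exist $t_j\to\infty$ and $g_j\in\Gb[U_{t_j}]$ with $g_j\to0$. The graph of $\Gb$ is closed, so $u_\infty$ is critical.

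By Lemma~\ref{lem:duhamel}, $V_t=U_t-e^{-t}u_0$ is bounded in $H^1$. It converges to $u_\infty$ in $L^2$, and hence in $C^0$, because the inclusion $H^1\hookrightarrow C^0$ is compact.

(ii) The value $c:=\Fb(u_\infty)$ belongs to $Z$. The map $\Gb$ is bounded on $\U_{R'}$, so the exponent in \eqref{eq:Loj} may be decreased. We can thus fix a single $\gamma\in(1,2)$ that works for all the values in $Z$.

Set $r(t):=f(t)-c\geq0$. If $r$ vanishes at some time, then $U$ is constant from that time on. Otherwise, \eqref{eq:Loj} gives $\|\partial_tU_t\|\geq(r/C)^{1/\gamma}$ for a.e. large $t$. Together with \eqref{eq:energy}, this implies
\begin{equation}\label{eq:rate}
r'\leq-(r/C)^{2/\gamma},\qquad\|\partial_tU_t\|\leq-(C/r)^{1/\gamma}\,r' .
\end{equation}
The first inequality gives $r(t)=O(t^{-\gamma/(2-\gamma)})$. Integrating the second on $[t,\infty)$ gives $\|U_t-u_\infty\|=O(r(t)^{1-1/\gamma})$. The claim follows with $\kappa=(\gamma-1)/(2-\gamma)$.

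(iii) By Lemma~\ref{lem:pa} we have $F\in C^{m,1}_\loc$, so $V_t$ is bounded in $H^{m+1}$ by Lemma~\ref{lem:duhamel}. Therefore $u_\infty\in H^{m+1}$, and $V_t\to u_\infty$ in $H^m$ by compactness of the inclusion $H^{m+1}\hookrightarrow H^m$. Finally, $e^{-t}u_0\to0$ in $H^m$.
\end{proof}

\begin{remark}
Real-analytic data as in \cite{Sca} satisfy (A1), with $a$ subanalytic and $F\in C^m$ for every $m$, so all three statements apply to them. In (i) and (ii), piecewise analyticity enters only through Theorem~\ref{thm:flow}. Thus (i) holds under (A0) whenever $E$, $\Lambda$ and $a$ are locally definable in the same structure, and (ii) holds if they are subanalytic.
\end{remark}

We now turn to data with no analytic structure. The non-degeneracy argument below adapts the classical proof that $|x-y|^2$ is a Morse function on a submanifold for almost every $y$ \cite[\S6]{Mil}. Lemma~\ref{lem:shadow} allows us to use it even though $\Fb$ need not be twice differentiable.

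\begin{theorem}\label{thm:generic}
Let us assume that $F$ is Lipschitz-continuous, and that $F$ and $b:\R^n\to\R_+$ belong to $C^{1,1}_\loc$. Let $\be>0$ and $x_0\in\R^n$ be fixed. Then, for almost every $y\in\R^n$, the following holds for the end-point cost
\[
a(x)=b(x)+|x-y|^2 .
\]
Every ball of $\U$ contains finitely many critical controls. Moreover, for every $u_0\in\U$ there exist a critical control $u_\infty$ and $\kappa>0$ such that the solution of \eqref{eq:flow} satisfies $\|U_t-u_\infty\|=O(e^{-\kappa t})$.
\end{theorem}
\begin{proof}
The map $\Theta:\R^n\to\R^n$ defined by
\[
\Theta(p):=E(p)+\frac12\nabla b(E(p))+\frac1{2\be}\Lambda(p)
\]
is locally Lipschitz and does not depend on $y$. It satisfies
\begin{equation}\label{eq:Theta}
\Lambda(p)+\be\nabla a(E(p))=2\be\,(\Theta(p)-y).
\end{equation}
Let $\Sigma$ be the set where $\Theta$ is not differentiable or $\det D\Theta=0$. By Rademacher's theorem and the area formula \cite[Chapter~3]{EG}, $\Theta(\Sigma)$ is a null set.

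Fix $y\notin\Theta(\Sigma)$ and set $W:=\Theta^{-1}(y)$. By \eqref{eq:Theta} and Remark~\ref{rmk:crit}, $u^{\bar p}$ is critical for every $\bar p\in W$. Near each $\bar p\in W$ we have $|\Theta(p)-y|\geq c\,|p-\bar p|$ for some $c>0$. Hence $W$ is closed and discrete. By compactness, on every bounded set we have
\begin{equation}\label{eq:dist}
\min\{1,\dist(p,W)\}\leq C\,|\Theta(p)-y| .
\end{equation}

Let $u\in\U_R$, and take $p$ from Lemma~\ref{lem:shadow}. Since $\nabla a$ is locally Lipschitz, \eqref{eq:shadow} and \eqref{eq:Theta} give $|\Theta(p)-y|\leq C_R\|\Gb[u]\|$. If $\|\Gb[u]\|$ is small, \eqref{eq:dist} provides $\bar p\in W$ with $|p-\bar p|\leq C_R\|\Gb[u]\|$, and then $\|u-u^{\bar p}\|\leq C_R\|\Gb[u]\|$. The points $\bar p$ obtained in this way lie in a bounded set. Therefore there exist $\e>0$ and a finite set $\mathcal C$ of critical controls such that
\begin{equation}\label{eq:error}
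\dist(u,\mathcal C)\leq C_R\|\Gb[u]\|\qquad\mbox{if }u\in\U_R\mbox{ and }\|\Gb[u]\|<\e .
\end{equation}
This proves the first claim.

Now let $U$ be a solution, and choose $R$ so that it stays in $\U_R$. The function $t\mapsto\|\Gb[U_t]\|$ is Lipschitz, and it is square-integrable by \eqref{eq:energy}, so it tends to $0$. Since $U$ is continuous and $\mathcal C$ is finite, \eqref{eq:error} shows that $U_t$ converges to some $u_\infty\in\mathcal C$. The gradient of $\Fb$ is Lipschitz on bounded sets and vanishes at $u_\infty$. Hence, for large $t$,
\[
r(t):=\Fb(U_t)-\Fb(u_\infty)\leq C\|U_t-u_\infty\|^2\leq C'\|\partial_tU_t\|^2 .
\]
Either $U$ is eventually constant, or \eqref{eq:rate} holds with $\gamma=2$. In the latter case $r$ decays exponentially and $\|U_t-u_\infty\|=O(\sqrt{r(t)})$.
\end{proof}

\section{Two counterexamples}\label{sec:ex}

The first example transplants a classical planar construction. It shows that piecewise analyticity cannot be replaced by smoothness in Theorem~\ref{thm:main}, and that the exceptional set of targets in Theorem~\ref{thm:generic} can be non-empty.

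\begin{proposition}
Let $n=3$, $k=2$, $\be=1$ and $a(x)=|x|^2$. There exist a Lipschitz map $F$ of class $C^\infty$, a point $x_0$ and a constant control $u_0$ such that the solution of \eqref{eq:flow} has no limit.
\end{proposition}
\begin{proof}
There exist $f\in C^\infty(\R^2)$ and a bounded solution $v:[0,+\infty)\to\R^2$ of $\dot v=-\nabla f(v)$ that has no limit, see \cite[p.~14]{PdM} and \cite{AMA}. Let $B$ be an open ball containing this curve. For a large constant $K$ we can find $\chi\in C_c^\infty(\R^2)$ such that $\chi(v)^2=f(v)+K-\frac32|v|^2$ for $v\in B$. With $e_1,e_2,e_3$ the standard basis, set
\[
F^i(x):=e_i+\partial_i\chi(x_1,x_2)\,e_3\quad(i=1,2),\qquad x_0:=(0,0,\chi(0)).
\]
Writing $\bar u:=\int_0^1u\,ds$, we have $P(u)=(\bar u,\chi(\bar u))$. Whenever $\bar u\in B$, it follows that
\[
\Fb(u)=\frac12\|u-\bar u\|^2+f(\bar u)+K .
\]
Hence the constant controls $U_t\equiv v(t)$ solve \eqref{eq:flow}.
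\end{proof}

The second example shows that Theorem~\ref{thm:KL} and Corollary~\ref{cor:global} are false without the $C^1$ assumption on $F$, even for piecewise affine data. We denote the state by $(\xi,\zeta)\in\R^2$ and the control by $u=(v,w)$.

\begin{proposition}
Let $\be=1$, $x_0=0$, and
\[
\dot\xi=v,\qquad\dot\zeta=(1+|\xi|)\,w,\qquad a(\xi,\zeta)=|2-\zeta| .
\]
There exist controls $u_j$ converging uniformly to the constant control $u_*=(0,1)$ such that $\Fb$ is Fr\'echet differentiable at each $u_j$ with zero differential, and the values $\Fb(u_j)$ increase strictly to $\Fb(u_*)$.
\end{proposition}
\begin{proof}
On the open set of controls where $\zeta(1)<2$ we have
\[
\Fb(u)=\frac12\|u\|^2+2-\int_0^1(1+|\xi|)\,w\,ds,\qquad\xi(s)=\int_0^sv\,d\tau .
\]
In particular, $\Fb(u_*)=\frac32$. For a perturbation $\delta$ of $\xi$, the remainder $|\xi+\delta|-|\xi|-\delta\sgn\xi$ is bounded by $2\|\delta\|_{C^0}$, and it vanishes where $|\xi|>\|\delta\|_{C^0}$. Hence, if $\xi$ has finitely many zeros, $\Fb$ is Fr\'echet differentiable at $u$, with gradient
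\begin{equation}\label{eq:grad_ex}
s\mapsto\Big(v(s)-\int_s^1w\sgn\xi\,d\tau,\ \ w(s)-1-|\xi(s)|\Big).
\end{equation}

For $j\geq1$ set $\theta_j:=1/(2j+1)$, and define $\xi_j$ by
\[
\xi_j(s):=\frac{\cos(s-\theta_j)}{\cos\theta_j}-1\quad\mbox{on }[0,2\theta_j],\qquad\xi_j(s+2\theta_j)=-\xi_j(s).
\]
This function is $C^1$ and has finitely many zeros in $[0,1]$. Away from them it satisfies $\ddot\xi_j=-(1+|\xi_j|)\sgn\xi_j$. Moreover, $\xi_j(0)=0$ and $\dot\xi_j(1)=0$.

Let $u_j:=(\dot\xi_j,1+|\xi_j|)$. Then $u_j\to u_*$ uniformly, $|u_j(s)|^2=1/\cos^2\theta_j$ for every $s$, and
\[
\zeta(1)=\int_0^1(1+|\xi_j|)^2\,ds=\frac1{2\cos^2\theta_j}+\frac{\tan\theta_j}{2\theta_j}<2 .
\]
The gradient \eqref{eq:grad_ex} vanishes at $u_j$, and $\Fb(u_j)=2-\frac{\tan\theta_j}{2\theta_j}$ increases strictly to $\frac32$.
\end{proof}

\section*{Conclusions}
We have reduced the Kurdyka-\L ojasiewicz inequality for the functional \eqref{eq:cost} to the same inequality for a function of $2n$ variables. For Lipschitz, $C^1$, piecewise analytic dynamics and non-negative, locally Lipschitz, locally definable costs, this gives convergence of the gradient flow from every initial control in $L^2$, with a length bound that is uniform on bounded sets. For $C^{1,1}$ data, the comparison with extremals gives exponential convergence after adding $|x-y|^2$ to the cost, for almost every $y$.

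For piecewise analytic dynamics that are only Lipschitz, the inequality can fail. Our example does not provide a divergent trajectory, and we leave open whether the flow always converges in that class.

\end{document}
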